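# Spin glasses are learnable from their local optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model can be learned from the thermal fluctuations inside a metastable state, at a cost that grows exponentially as the temperature falls. At zero temperature there are no fluctuations, and the data are a list of local optima of the energy. We prove that such a list still determines the Sherrington–Kirkpatrick model. From $O(n)$ local optima, a convex program recovers the $n\times n$ coupling matrix to any fixed relative accuracy. The optima may be drawn from any distribution of nearly maximal entropy. This distribution can be unknown, can depend adversarially on the couplings, and can be supported on an exponentially small fraction of the optima. The sample size is optimal in $n$, and the entropy condition cannot be dropped. The proof rests on a rigidity theorem: all such distributions have nearly the same correlation matrix, an explicit rational function of the couplings.

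## I. Introduction

A disordered system that is cooled quickly stops in a configuration that no local move can improve. Local search algorithms, associative memories and best-response dynamics in games behave in the same way. Often these final configurations are all that one can observe.

Jayakumar, Lokhov, Misra and Vuffray [1] showed that a Markov chain trapped in a metastable state still reveals its energy function. Their argument uses the thermal motion inside the trap, which gives each spin nearly the correct conditional distribution. Their sample bound grows exponentially with the interaction strength and diverges at zero temperature. This leaves a basic question. If nothing moves inside the traps, can the model be learned from their locations alone?

There are two reasons for doubt. First, a local optimum supplies only inequalities, since each spin is a deterministic function of the others. Second, at zero temperature detailed balance places no constraint on the relative weights of different optima. There is no likelihood to maximize, and the process that selected the data may have imprinted correlations of its own.

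We show that both obstacles can be overcome in the Sherrington–Kirkpatrick (SK) model. An entropy condition takes over the role of detailed balance.

### A. Prior work and motivation

Metastable distributions of slowly mixing chains were studied in [1, 2], and learning from them has been extended to quantum systems [3–5]. These learning guarantees require positive temperature. For equilibrium samples, an exponential dependence on the inverse temperature is unavoidable in general [6]. The SK model is known to be learnable from equilibrium samples at positive temperatures, including part of the glassy phase [7, 8]. Its metastable version was proposed as a direction in [1]. Observing individual updates can reduce the cost of low temperature [9], but our data contain no updates.

The closest work at zero temperature learns games from their pure Nash equilibria [10]. It assumes a specified sampling model and aims to recover the equilibrium set. Our estimator is a relative of the minimum-norm rules for storing patterns in a neural network [11]. There the patterns are prescribed, and there is no true coupling matrix to recover. We know of no earlier guarantee for recovering a dense Ising model from its local optima.

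The expected number of local optima of the SK model was computed in [12] and established rigorously in [13]; see also [14]. Second moment calculations for stable configurations appear in [15, 16]. We need such a calculation too, and give one that can be checked by hand.

### B. Extended summary of results

Informally, the main result is the following.

*For a typical SK coupling matrix $J$ and every distribution of nearly maximal entropy on its local optima, $O(n)$ samples suffice to reconstruct $J$ in polynomial time.*

Section II defines these distributions and shows that the uniform distribution on the local optima is one of them. Section III contains the two theorems.

Theorem 1 determines the correlation matrix of every such distribution, together with a family of nonlinear correlations. The difficulty is that the distribution is chosen after $J$. We must therefore control all test matrices at once, and they have as many degrees of freedom as $J$ itself. We avoid a union bound by adding Gaussian noise to the optima and applying the $\chi^2$ method from hypothesis testing [18]. A single estimate on pairs of optima then controls every test matrix.

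Theorem 2 is the learning guarantee. The nonlinear correlations supply a dual certificate, which expresses $J$ approximately as a positive combination of the constraints in the data. The guarantee survives adversarial corruption of a small fraction of the recorded spins. Proposition 2 shows that $\Omega(n)$ samples and an entropy condition are both necessary.

## II. Metastability at zero temperature

Let $J$ be a symmetric $n\times n$ matrix with zero diagonal and independent entries $J_{ij}\sim N(0,1/n)$ for $i<j$. We use the sign convention of [1], so the dynamics increases
$$E(\sigma)=\tfrac12\sigma^TJ\sigma,\qquad \sigma\in\{-1,1\}^n.$$
For any matrix $B$, write $h_i(\sigma;B)=\sigma_i(B\sigma)_i$. Flipping spin $i$ changes $E$ by $-2h_i(\sigma;J)$.

**Definition 1 (Local optima).** $\mathcal S(J)=\{\sigma: h_i(\sigma;J)\ge0\text{ for all }i\}$.

Zero-temperature Glauber dynamics picks a random spin and flips it if this increases $E$. Its stationary distributions are exactly the distributions supported on $\mathcal S(J)$. Each is strongly metastable in the sense of [1], with $\eta=0$. This class includes point masses, so metastability alone cannot suffice for learning.

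Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $u\approx0.506$ solve $\phi(u)=u\Phi(u)$, and set
$$a=2u,\qquad b=2u^2,\qquad s_*=\log2+\log\Phi(u)-u^2/2\approx0.1992 .$$

**Definition 2 (Diversity).** A distribution $\nu$ on $\mathcal S(J)$ is *$\zeta$-diverse* if its Shannon entropy is at least $(s_*-\zeta)n$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$, with other parameters fixed. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$, and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$.

### A. Existence of diverse distributions

**Proposition 1.** $\frac1n\log|\mathcal S(J)|\to s_*$ in probability.

The proof is in Appendix A. It follows that, for every $\zeta>0$, the uniform distribution on $\mathcal S(J)$ is $\zeta$-diverse with high probability. So is every distribution whose density with respect to it is at most $e^{\zeta n/2}$. For example, an adversary who knows $J$ may discard all but a fraction $e^{-\zeta n/2}$ of the optima.

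## III. Learning from local optima

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and define
$$f(\lambda)=\frac{1-b}{b\lambda^2-a(1+b)\lambda+1+b^2},\qquad d\rho=f\,d\mu_{\rm sc}.\tag{1}$$
The function $f$ is positive and bounded on $\mathbb R$. By Lemma 1, $\rho$ is a probability measure with mean $a$ and variance $1-b$.

Let $P_*$ be the law of an independent pair $(x,g)$, where $x$ is $N(u,1)$ conditioned to be nonnegative and $g$ is $N(0,1)$. The variable $x$ also has mean $a$ and variance $1-b$.

**Theorem 1 (Correlations of diverse distributions).** Fix $\zeta\in(0,1)$. With high probability, every $\zeta$-diverse distribution $\nu$ satisfies
$$\big\|\mathbb E_\nu\,\sigma\sigma^T-f(J)\big\|_{\rm tr}\le C\zeta^{1/13}n.\tag{2}$$
Fix also a polynomial $Q$ of degree at most three that has unit norm and is orthogonal to $1,\lambda$ in $L^2(\rho)$. Fix a $1$-Lipschitz function $\omega:\mathbb R^2\to\mathbb R$ that is orthogonal to $1,x,g$ in $L^2(P_*)$. Define
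$$y_i(\sigma)=\sigma_i\,\omega\big(h_i(\sigma;J),\,h_i(\sigma;Q(J))\big).$$
With high probability, every $\zeta$-diverse $\nu$ also satisfies
$$\big\|\mathbb E_\nu\,y(\sigma)\sigma^T\big\|_{\rm tr}\le C\zeta^{1/13}n.\tag{3}$$

The proof is in Appendix B.

It is tempting to estimate $J$ by inverting (2). However, $f$ is symmetric about $(1+b)/a\approx1.49$, which lies inside the spectrum of $J$, so $f$ is not invertible there. Our estimator therefore uses the stability inequalities as well as the correlations.

### A. Parameter learning guarantee

Given configurations $\tilde\sigma^{(1)},\dots,\tilde\sigma^{(M)}$ and a tolerance $\delta$, let $\hat J$ minimize $\|B\|_F^2$ over symmetric matrices $B$ with zero diagonal, subject to
$$\|B\|\le3,\qquad \frac1{Mn}\sum_{j,i}h_i(\tilde\sigma^{(j)};B)\ge a-\delta,\qquad \frac1{Mn}\sum_{j,i}\big[h_i(\tilde\sigma^{(j)};B)\big]_-\le\delta^2 .\tag{4}$$
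Here $[x]_-=\max(-x,0)$. The second constraint fixes the scale of $B$, and the third asks that the data be nearly stable. The program is convex and uses no knowledge of $\nu$.

**Theorem 2 (Learning the couplings).** There is an absolute constant $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$ and $\zeta=\delta^{39}$, the following holds with high probability over $J$.

Let $\nu$ be any $\zeta$-diverse distribution, and draw $M\ge n/\delta^2$ independent samples from it. Let an adversary flip at most $\zeta Mn$ of the recorded spins. With probability at least $1-Ce^{-c\delta^2n}$ over the samples, the program (4) is feasible and
$$\|\hat J-J\|_F^2\le C\delta\,\|J\|_F^2 .$$

Thus relative error $\varepsilon$ is reached with $O(n/\varepsilon^4)$ samples. The proof, in Appendix C, shows that $J$ satisfies (4) with slack, and it tolerates an additive error $\delta n$ in the objective. Standard convex optimization therefore produces an estimate with this guarantee in polynomial time.

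### B. Necessity of the assumptions

**Proposition 2.**

(i) Fix $\varepsilon\in(0,1)$. Suppose an estimator receives $M$ configurations, chosen in any way, and achieves $\|\hat J-J\|_F\le\varepsilon\|J\|_F$ with probability at least $1/2$. Then $M\ge(\frac12-o(1))\,n\log_2(1/\varepsilon)$.

(ii) Fix $\zeta\in(0,s_*)$. There is a rule $J\mapsto\nu_J$ such that $\nu_J$ is $\zeta$-diverse with high probability, and every estimator has relative error at least $\zeta/2$ with high probability, even if it is given $\nu_J$ exactly.

So the entropy deficit must vanish if the error is to vanish for every selection rule. Theorem 2 and part (ii) show that the two quantities are polynomially related.

Part (i) also separates metastable data from equilibrium data. At zero temperature, any number of equilibrium samples reveals only the ground state up to sign, which is the case $M=1$.

## IV. Discussion

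Thermal fluctuations are not needed to learn a spin glass. The locations of its metastable states carry the couplings, in a form that withstands exponentially large selection bias.

The result has three limitations. It concerns the Gaussian SK model. It gives a fixed relative error in Frobenius norm, with exponents that we have not optimized. Finally, it does not cover greedy ascent from a random start. That procedure is expected to reach optima of atypically high energy, which are too few to be diverse, and we do not know an efficient sampler for diverse distributions.

The proof of Theorem 1 works because two independently computed numbers agree. One is the variance parameter of the overlap between two optima. The other is $\int f^2d\mu_{\rm sc}$, the part of that variance explained by $f(J)$. Their equality leaves no room for further correlations. It would be interesting to establish the same identity for optima of a prescribed energy, and for those reached by local search.

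## Appendix A: Proof of Proposition 1

### 1. Notation and standard facts

Let $W$ be $J$ with independent $N(0,2/n)$ entries added on the diagonal. This is the Gaussian orthogonal ensemble (GOE). Put
$$\mathcal S_\kappa(W)=\{\sigma:h_i(\sigma;W)\ge\kappa\text{ for all }i\},\qquad \mathcal S^+=\mathcal S_{-n^{-1/4}}(W).$$
With high probability $\|W-J\|\le n^{-1/4}$, and then $\mathcal S(J)\subseteq\mathcal S^+$. The *overlap* of two configurations is $\sigma\cdot\sigma'/n$.

We use three standard facts.

**(F1)** [19] Condition a standard Gaussian vector on a convex set of positive probability. Every $L$-Lipschitz function $\Gamma$ then satisfies $\mathbb Ee^{s(\Gamma-\mathbb E\Gamma)}\le e^{s^2L^2/2}$ for all real $s$. For a function of $W$ that is $L$-Lipschitz in Frobenius norm, the bound is $e^{s^2L^2/n}$.

**(F2)** [20] The spectral distribution of $W$ converges to $\mu_{\rm sc}$ in probability, and $\|W\|\to2$ in probability and in mean. The same holds for $J$.

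**(F3)** [21] If $\xi$ is standard Gaussian in dimension at most $2n$ and $\|A\|\le C$, then $\mathbb P(|\xi^TA\xi-\operatorname{tr}A|\ge xn)\le2e^{-cx^2n}$ for $0<x\le1$.

Let $\Phi_q(x)$ be the probability that two standard normals with correlation $q$ are both at most $x$. For $|q|<1$, define
$$A_\kappa(q)=\max_x\Big[\frac{1+q}2\log\Phi_q(x-\kappa)-\frac{x^2}2\Big],\tag{A1}$$
and call the maximizer $u_\kappa(q)$. Since $\Phi_q$ is log-concave, the objective is $1$-strongly concave. Hence $A_\kappa(q)$ and $u_\kappa(q)$ are smooth in $(\kappa,q)$, and $u_0(0)=u$. Set
$$s_\kappa=\log2+A_\kappa(0),\qquad I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q),$$
$$\Lambda_\kappa(q)=I(q)-A_\kappa(q)-A_\kappa(-q)+2A_\kappa(0).$$
Note that $s_0=s_*$.

Suppose $\kappa_n\to\kappa$. By Lemma 2, $\mathbb E|\mathcal S_{\kappa_n}(W)|=e^{ns_\kappa+o(n)}$, and the expected number of ordered pairs in $\mathcal S_{\kappa_n}(W)$ with overlap $q$ is
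$$\exp\big(n(2s_\kappa-\Lambda_\kappa(q))+o(n)\big).\tag{A2}$$
The lemmas of Appendix D hold along every convergent sequence of overlaps. Their $o(\cdot)$ terms are therefore uniform on compact ranges of $q$.

### 2. Counting the optima

The upper bound follows from $\mathcal S(J)\subseteq\mathcal S^+$ and Markov's inequality.

For the lower bound we combine a second moment with concentration, following Frieze [17]. We also use the fact that configurations with a gap lie in energy wells, as in [22].

The function $\Lambda_\kappa$ is even and vanishes at $0$, and $\Lambda_0''(0)>0$ by Lemma 3. So there is $q_1>0$ such that $\Lambda_\kappa\ge0$ on $[-q_1,q_1]$ for all small $\kappa>0$. Since $\mathcal S_\kappa(W)\subseteq\mathcal S_0(W)$, Lemma 3 bounds the expected number of remaining pairs by $e^{n(2s_*-c)}$. This is at most $e^{2ns_\kappa}$ when $\kappa$ is small. Hence $\mathbb E|\mathcal S_\kappa(W)|^2\le e^{2ns_\kappa+o(n)}$.

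By the Paley–Zygmund inequality, the set of matrices $W_0$ with $|\mathcal S_\kappa(W_0)|\ge\frac12\mathbb E|\mathcal S_\kappa(W)|$ has probability $e^{-o(n)}$. Apply (F1) to the Frobenius distance from this set. With high probability, it contains a matrix $W_0$ with $\|J-W_0\|=o(1)$.

Take $\sigma\in\mathcal S_\kappa(W_0)$ and flip a set $T$ of $\lfloor rn\rfloor$ spins, where $r>0$ is small. Let $\sigma_T$ be $\sigma$ with the entries outside $T$ set to zero. The energy changes by
$$-2\sum_{i\in T}h_i(\sigma;J)+2\sigma_T^TJ\sigma_T\le-2\kappa rn+Crn\sqrt{r\log(1/r)}+o(n).$$
The bound on the quadratic term holds with high probability for all $T$ and all signs, by a Gaussian union bound.

For small $r$ the change is negative. So the maximizer of $E$ on the Hamming ball of radius $\lfloor rn\rfloor$ around $\sigma$ is not on the boundary of the ball, and it belongs to $\mathcal S(J)$. Each point of $\mathcal S(J)$ arises in this way from at most $(e/r)^{rn}$ centers. Let $r\to0$, and then $\kappa\to0$. ∎

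## Appendix B: Proof of Theorem 1

Replacing $J$ by $W$ changes $f(J)$ by $o(1)$ in operator norm, and changes every $y(\sigma)$ by $o(\sqrt n)$ in Euclidean norm. We therefore define $y$ using $W$, and put $F=f(W)$ and $v=\int f^2d\mu_{\rm sc}$.

By (F2), there is an event $\mathcal E$ of high probability on which $\|W\|\le3$ and $\operatorname{tr}F^2=n(v+o(1))$. Since $\omega$ is $1$-Lipschitz and has mean zero, $|y(\sigma)|\le C\sqrt n$ whenever $\|W\|\le5$.

**Step 1: Smoothing.** Fix small $t,\theta>0$. On pairs $(X,Y)\in\mathbb R^n\times\mathbb R^n$, consider the Gaussian densities
$$p_\sigma=N(\sqrt t\,\sigma,I)\otimes N\big(\sqrt{\theta t}\,y(\sigma),I\big),\qquad p_0=N\big(0,(I-tF)^{-1}\big)\otimes N(0,I).$$
Let $K(\sigma,\sigma')=\int p_\sigma p_{\sigma'}/p_0>0$. Write $y=y(\sigma)$ and $y'=y(\sigma')$. A Gaussian integral gives
$$\log K=t\,\sigma\cdot\sigma'+\theta t\,y\cdot y'-\tfrac12\log\det(I-t^2F^2)-\tfrac{t^2}2(\sigma+\sigma')^TF(I+tF)^{-1}(\sigma+\sigma').$$
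On $\mathcal E$, a pair with overlap $q$ therefore satisfies
$$\tfrac1n\log K\le tq+\tfrac12t^2v+\Gamma+Ct^3+o(1),\qquad \Gamma=\frac{\theta t}n\,y\cdot y'-\frac{t^2}{2n}(\sigma+\sigma')^TF(\sigma+\sigma').\tag{B1}$$

**Step 2: One estimate on pairs.** We show that, with high probability,
$$\sum_{\sigma,\sigma'\in\mathcal S^+}K(\sigma,\sigma')\le\exp\big(n(2s_*+C\theta^2t^2+Ct^3)\big).\tag{B2}$$

Let $q_0$ be a small absolute constant. Fix a pair with $|q|\le q_0$, and condition on $\sigma,\sigma'\in\mathcal S^+$. This is a convex condition on $W$.

On $\{\|W\|\le5\}$, the function $\Gamma$ is bounded and $C(\theta t+t^2)$-Lipschitz. Extend it to all symmetric matrices by composing with the Frobenius projection onto this set. By Lemma 4 and $\int f\,d\rho=v$, its conditional mean is at most
$$-t^2v+C\theta tq^2+Ct^2|q|+o(1).$$

Apply (F1) with $s=n$, and use (B1), (A2) and Lemma 3. The pairs of overlap $q$ contribute at most $e^{n(2s_*+R+o(1))}$ to the expectation of the sum on $\mathcal E$, where
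$$R=-\frac{(q-tv)^2}{2v}+C\big(q^4+tq^2+t^2|q|+\theta^2t^2+t^3\big).$$
The perfect square appears because the same number $v$ occurs in (B1) and in Lemma 3.

Put $d=q-tv$. For $t\le q_0$ we have $q^4+tq^2+t^2|q|\le C(q_0^2+t)d^2+Ct^3$. Thus $R\le C(\theta^2t^2+t^3)$ once $q_0$ is small enough.

For $|q|>q_0$, use $K\le e^{Ctn}$ on $\mathcal E$ and the last assertion of Lemma 3. These pairs contribute at most $e^{2ns_*}$ when $t$ is small. Summing over overlaps and applying Markov's inequality proves (B2).

**Step 3: Every test matrix has few exceptions.** This step is deterministic, given $\mathcal E$ and (B2).

Suppose that $\mathcal A\subseteq\mathcal S^+$, and that $H$ is an event with $p_\sigma(H)\ge1/2$ for all $\sigma\in\mathcal A$. By the Cauchy–Schwarz inequality,
$$\frac{|\mathcal A|^2}4\le\Big(\int_H\sum_{\sigma\in\mathcal A}p_\sigma\Big)^2\le p_0(H)\sum_{\sigma,\sigma'\in\mathcal S^+}K(\sigma,\sigma').\tag{B3}$$

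Put $\alpha=\zeta^{1/13}$, $\theta=c_1\alpha^2$ and $t=\theta^2$, where $c_1$ is a small absolute constant. Let $B$ be any real matrix with $\|B\|\le1$. It may depend on $W$.

First take $\mathcal A=\{\sigma\in\mathcal S^+:\sigma^TB\sigma-\operatorname{tr}BF>\alpha n\}$ and
$$H=\{X^TBX-\operatorname{tr}B-t\operatorname{tr}BF\ge t\alpha n/2\}.$$
For $\sigma\in\mathcal A$, this statistic has mean greater than $t\alpha n$ and variance $O(n)$ under $p_\sigma$. So $p_\sigma(H)\ge1/2$ for large $n$. Under $p_0$ its mean is $O(t^2n)$, which is at most $t\alpha n/4$. By (F3), $p_0(H)\le2e^{-ct^2\alpha^2n}$.

Next take $\mathcal A=\{\sigma\in\mathcal S^+:y(\sigma)^TB\sigma>\alpha n\}$ and
$$H=\{Y^TBX\ge\sqrt\theta\,t\alpha n/2\}.$$
Again $p_\sigma(H)\ge1/2$ for $\sigma\in\mathcal A$. Under $p_0$ the statistic has mean zero, and $p_0(H)\le2e^{-c\theta t^2\alpha^2n}$.

The excess in the exponent of (B2) is $2C\theta^2t^2=2Cc_1\theta t^2\alpha^2$. For small $c_1$ it is dominated by either bound on $p_0(H)$. Also $\theta t^2\alpha^2=c_1^5\alpha^{12}$. Apply (B3) to both $B$ and $-B$. We find that all but at most $e^{n(s_*-c\alpha^{12})}$ configurations in $\mathcal S^+$ satisfy
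$$|\sigma^TB\sigma-\operatorname{tr}BF|\le\alpha n,\qquad|y(\sigma)^TB\sigma|\le\alpha n.\tag{B4}$$

**Step 4: Entropy.** Let $\nu$ be $\zeta$-diverse, and let $p$ be the $\nu$-probability that (B4) fails. With high probability $|\mathcal S^+|\le e^{ns_*+o(n)}$. The chain rule for entropy then gives
$$(s_*-\zeta)n\le\log2+p\,(s_*-c\alpha^{12})n+(1-p)(s_*+o(1))n.$$
Hence $p\le C\zeta/\alpha^{12}=C\alpha$. Both quantities in (B4) are always at most $Cn$, so their $\nu$-expectations are at most $C\alpha n$. Taking the supremum over $\|B\|\le1$ gives (2) and (3). ∎

## Appendix C: Proofs of the learning guarantees

### 1. Proof of Theorem 2

**The certificate.** We construct nonnegative weights that are supported on nearly unstable spins.

Let $\chi(x)$ be proportional to $\min\{1,\max(1-x/\delta,0)\}$, normalized so that $\mathbb E_{P_*}\chi=1$. The density of $x$ is positive at zero, so $0\le\chi\le C/\delta$ and $\chi$ is $C/\delta^2$-Lipschitz. Put
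$$\delta'=\mathbb E_{P_*}[x\chi(x)]\in[0,\delta],\qquad\beta=\frac{1-\delta'}a,\qquad P(\lambda)=\frac{\lambda+1+\beta}{f(\lambda)}-\beta .$$
By (1), $P$ is a cubic polynomial. It satisfies $\int P\,d\rho=1$ and $\int\lambda P\,d\rho=1-\beta a=\delta'$.

Write $P=P_1+\gamma Q$, where $P_1$ is the projection of $P$ onto affine functions in $L^2(\rho)$, $Q$ is as in Theorem 1, and $0<\gamma\le C$. Choose $\psi\ge0$ with $\mathbb E\psi(g)=1$ and $\mathbb E[g\psi(g)]=\gamma$, whose supremum and Lipschitz constant are at most $C$. A mixture of the constant function and a fixed bump far to the right will do.

Set $\Psi(x,g)=\chi(x)\psi(g)$. Its inner products with $1,x,g$ in $L^2(P_*)$ are $1,\delta',\gamma$. Since $x$ and $\rho$ have the same first two moments, the function
$$\Psi^\perp(x,g)=\Psi(x,g)-P_1(x)-\gamma g$$
is orthogonal to $1,x,g$. So $\Psi^\perp=L\omega$, with $L=C/\delta^2$ and $\omega$ as in Theorem 1.

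Define
$$\Psi_i(\sigma)=\Psi\big(h_i(\sigma;J),h_i(\sigma;Q(J))\big),\qquad z_i(\sigma)=\sigma_i\,(\Psi_i(\sigma)+\beta).$$
We have the exact identities
$$z(\sigma)=(P(J)+\beta I)\sigma+L\,y(\sigma),\qquad (P+\beta)f=\lambda+1+\beta .$$
Let $T=\mathbb E_\nu\,z(\sigma)\sigma^T$. Since $\zeta^{1/13}=\delta^3$, Theorem 1 gives
$$\|T-J-(1+\beta)I\|_{\rm tr}\le C\delta n.\tag{C1}$$
Taking the trace shows that $\mathbb E_\nu\sum_i(\Psi_i+\beta)\le Cn$. As $0\le\Psi_i+\beta\le C/\delta$, it follows that $\mathbb E_\nu|z|^2\le Cn/\delta$.

**Sampling error.** Let $\sigma^{(1)},\dots,\sigma^{(M)}$ be the uncorrupted samples, and put
$$\hat T=\frac1M\sum_jz(\sigma^{(j)})\,\sigma^{(j)T},\qquad \Xi=\sup_{\|B\|\le6}\Big(\langle\hat T-T,B\rangle-\tfrac14\|B\|_F^2\Big).$$
Then
$$\mathbb E\,\Xi\le\mathbb E\|\hat T-T\|_F^2\le\frac{Cn^2}{\delta M}\le C\delta n.$$
Changing one sample changes $\Xi$ and $\langle\hat T,J\rangle$ by at most $Cn/(\delta M)$. By (2) and (F2), $\frac1n\mathbb E_\nu\sigma^TJ\sigma=a+O(\delta^3)$. The bounded differences inequality now shows that, with probability at least $1-Ce^{-c\delta^4M}$,
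$$\Xi\le C\delta n,\qquad|\langle\hat T-T,J\rangle|\le\delta n,\qquad\frac1{Mn}\sum_{j,i}h_i(\sigma^{(j)};J)\ge a-\frac\delta3 .\tag{C2}$$

**Corruption and feasibility.** Suppose $\tilde\sigma$ differs from $\sigma$ in $k$ places and $\|B\|\le3$. Then
$$\sum_i|h_i(\tilde\sigma;B)-h_i(\sigma;B)|\le12\sqrt{nk}.$$
So corruption changes each average in (4) by at most $12\sqrt\zeta\le\delta^2/2$. By (C2) and (F2), $J$ is feasible with slack.

For the same reason, on the uncorrupted samples $\hat J$ has average field at least $a-2\delta$, and the average negative part of its fields is at most $2\delta^2$.

**Conclusion.** For every matrix $B$,
$$\langle\hat T,B\rangle=\frac1M\sum_{j,i}\big(\Psi_i(\sigma^{(j)})+\beta\big)\,h_i(\sigma^{(j)};B).$$
Since $0\le\Psi_i\le C/\delta$, we obtain
$$\langle\hat T,\hat J\rangle\ge\beta(a-2\delta)n-C\delta n\ge(1-C\delta)n.$$
On the other hand, (C1), (C2) and $\|J\|_F^2=n(1+o(1))$ give $\langle\hat T,J\rangle\le(1+C\delta)n$.

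Let $\Delta=\hat J-J$. It has zero trace and norm at most $6$, and we have just shown that $\langle\hat T,\Delta\rangle\ge-C\delta n$. Using (C1) and the bound on $\Xi$,
$$\langle J,\Delta\rangle\ge\langle T,\Delta\rangle-C\delta n\ge-C\delta n-\tfrac14\|\Delta\|_F^2 .$$
Minimality of $\hat J$ gives $\|\Delta\|_F^2\le-2\langle J,\Delta\rangle$. Combining the last two inequalities yields $\|\Delta\|_F^2\le C\delta n$. ∎

### 2. Proof of Proposition 2

In both parts we condition on any internal randomness of the estimator.

(i) The direction of $J$ is uniform on the unit sphere in dimension $N=n(n-1)/2$. For a fixed matrix $B$, the event $\|B-J\|_F\le\varepsilon\|J\|_F$ confines this direction to a cap of angular radius $\arcsin\varepsilon$. That cap has measure at most $\varepsilon^{N-1}$. The estimator has at most $2^{nM}$ possible outputs, so $2^{nM}\varepsilon^{N-1}\ge1/2$.

(ii) Let $U$ consist of the first $k=\lceil\zeta n\rceil$ sites. Let $\xi$ be the most common restriction to $U$ of a member of $\mathcal S(J)$, and let $\nu_J$ be uniform on the optima with this restriction. Its entropy is at least $\log|\mathcal S(J)|-k\log2$. By Proposition 1, it is $\zeta$-diverse with high probability.

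The distribution $\nu_J$ is determined by $\xi$, the entries of $J$ outside $U\times U$, and the vector $J_{UU}\xi$. Fix a deterministic $\xi$ and condition on the latter two. Then $J_{UU}$ is an isotropic Gaussian on an affine space of dimension $d\ge k(k-3)/2$. Its squared Frobenius distance from its mean has law $\frac2n\chi^2_d$, with expectation $(1+o(1))\zeta^2n$.

The probability that $J_{UU}$ lies within squared distance $\zeta^2n/2$ of any prescribed matrix is therefore at most $e^{-ck^2}$. A union bound over the $2^k$ values of $\xi$ completes the proof. ∎

## Appendix D: Technical lemmas

Let $G(z)=\int(z-\lambda)^{-1}d\mu_{\rm sc}(\lambda)$, so that $z=G+1/G$ and $|G|\le1$.

**Lemma 1 (The measure $\rho$).** The Stieltjes transform of $\rho$ is $1/(z-a-(1-b)G(z))$. In particular, $\rho$ is a probability measure with mean $a$ and variance $1-b$. Moreover,
$$v=\int f^2d\mu_{\rm sc}=\frac{1+b}{(1-b)(1+b^2)} .$$

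*Proof.* The stated function equals $G/(1-aG+bG^2)$. Since $a^2=2b$, the roots of the denominator have modulus $b^{-1/2}>1$, so there are no poles. Stieltjes inversion at $\lambda=2\cos\vartheta$, where $G=e^{-i\vartheta}$, gives the density $(1-b)/|1-aG+bG^2|^2=f(\lambda)$ with respect to $\mu_{\rm sc}$. The mass and moments are read off at $z=\infty$.

The $k$-th orthonormal polynomial $U_k$ of $\mu_{\rm sc}$ satisfies $\int U_k(\lambda)(z-\lambda)^{-1}d\mu_{\rm sc}=G^{k+1}$. So the coefficients of $f$ in this basis have generating function
$$\frac1{1-aG+bG^2}=\frac{1+aG+bG^2}{1+b^2G^4}.$$
The sum of their squares is $(1+a^2+b^2)/(1-b^4)=(1+b)^2/(1-b^4)$. ∎

**Lemma 2 (Fields of a pair of optima).** Let $\kappa_n\to\kappa$. Then $\mathbb P(\sigma\in\mathcal S_{\kappa_n}(W))=e^{nA_\kappa(0)+o(n)}$. If $\sigma,\sigma'$ have overlap $q_n\to q\in(-1,1)$, then
$$\mathbb P\big(\sigma,\sigma'\in\mathcal S_{\kappa_n}(W)\big)=e^{n(A_\kappa(q)+A_\kappa(-q))+o(n)}.$$
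Conditionally on this event, the empirical law of $(\sigma_i\sigma_i',\,h_i(\sigma;W),\,h_i(\sigma';W))$ converges in probability, in the $2$-Wasserstein distance, to the following law of $(\tau,x,x')$. The sign $\tau$ has mean $q$. Given $\tau$, the pair $(x,x')$ is Gaussian with means $u_\kappa(\tau q)$, unit variances and correlation $\tau q$, conditioned on $x,x'\ge\kappa$.

*Proof.* For one configuration, the fields have the law of $\xi_i+V$, where the $\xi_i\sim N(0,1)$ and $V\sim N(0,1/n)$ are independent. Laplace's method in $V$ gives the first claim, as in [12, 13].

For a pair, change signs so that $\sigma$ is the all-ones vector. Split the sites into two blocks according to the sign of $\sigma'_i$. The blocks have sizes $p_\pm n$, where $p_\pm=(1\pm q_n)/2$. Let $h_i^{\rm in}$ and $h_i^{\rm out}$ be the sums of row $i$ of $W$ over its own block and over the other block. The two fields at site $i$ are $h_i^{\rm in}\pm h_i^{\rm out}$, so the event is
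$$h_i^{\rm in}-|h_i^{\rm out}|\ge\kappa_n\quad\text{for all }i .$$

On the two blocks we can write $h_i^{\rm in}=\sqrt{p_\pm}\,\xi_i+V_\pm$, with independent $V_\pm\sim N(0,1/n)$. The vector $h^{\rm out}$ is independent of $h^{\rm in}$. It consists of the row and column sums of a rectangular Gaussian matrix. The centered row sums, the centered column sums and the pair $m=(m_+,m_-)$ of block averages are mutually independent.

Consider a comparison model in which the $h_i^{\rm out}$ are independent $N(0,p_\mp)$. It differs from the true model only in the law of $m$. Given $V_\pm$, its sites are independent. Laplace's method and the law of large numbers prove both claims for this model. By (F1), any fixed Wasserstein deviation has exponentially small conditional probability.

It remains to transfer these claims. In both models the event is convex and invariant under $h^{\rm out}\mapsto-h^{\rm out}$. So conditionally $m$ has mean zero, and (F1) gives $|m_\pm|\le n^{-1/4}$ with probability $1-o(1)$. The same bound holds unconditionally. Replacing one such value of $m$ by another moves every field by at most $2n^{-1/4}$.

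Thus, up to a factor $1+o(1)$, the probability of the event in either model is at most its probability in the other model at threshold $\kappa_n-2n^{-1/4}$. The same replacement bounds the probability that the event holds with $|m_\pm|\le n^{-1/4}$ and with a fixed Wasserstein deviation. The comparison model has been treated for every sequence $\kappa_n\to\kappa$, so both claims transfer. ∎

**Lemma 3 (Overlaps of optima).** We have
$$\Lambda_0(q)=\frac{q^2}{2v}+O(q^4)\ \text{ as }q\to0,\qquad\Lambda_0(q)\ge\frac{q^2}{240}\ \text{ for }|q|<1 .$$
If $\kappa_n\to0$ and $q_0>0$, the expected number of pairs in $\mathcal S_{\kappa_n}(W)$ with $|q|\ge q_0$ is at most $e^{n(2s_*-c(q_0))}$ for large $n$, where $c(q_0)>0$.

*Proof. The expansion.* Put $\ell=\log\Phi$ and $r=\phi/\Phi$. Mehler's formula reads
$$\Phi_q(x)=\Phi(x)^2+\phi(x)^2\sum_{k\ge1}\frac{q^k}{k!}\,\mathrm{He}_{k-1}(x)^2 ,$$
where the $\mathrm{He}_k$ are the monic Hermite polynomials. The objective in (A1), at $\kappa=0$, is therefore
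$$\Big(\ell-\frac{x^2}2\Big)+q\Big(\ell+\frac{r^2}2\Big)+q^2\Big(\frac{r^2}2+\frac{x^2r^2-r^4}4\Big)+O(q^3).$$
At $x=u$ we have $r=u$ and $r'=-b$. The first bracket has second derivative $-(1+b)$ there, and the second has derivative $u(1-b)$. So the coefficient of $q^2$ in $A_0(q)$ is $\frac b4+\frac{b(1-b)^2}{4(1+b)}$, and
$$\Lambda_0''(0)=1-b-\frac{b(1-b)^2}{1+b}=\frac{(1-b)(1+b^2)}{1+b}=\frac1v .$$
As $\Lambda_0$ is smooth and even, the expansion follows.

*The global bound.* The only numerical inputs are $0.5<r(0.5)<0.5095$ and $\Phi(0.5)>0.69$. Since $r$ is decreasing, they give
$$0.25\le w:=u^2\le0.26,\qquad 1/\Phi(u)\le1.45 .$$
Write $R(q)=\Phi_q(u)/\Phi(u)^2=1+\sum_{k\ge1}r_kq^k$. By Mehler's formula,
$$r_k\ge0,\qquad r_1=w,\qquad r_1+r_2=w+w^2/2\le0.3,\qquad\sum_kr_k=1/\Phi(u)-1\le0.45 .$$
The derivative of the objective in (A1) at $x=u$ is $u(m(q)-1)$, where
$$m(q)=\frac{(1+q)\,\Phi(u\vartheta_q)}{\Phi(u)R(q)},\qquad\vartheta_q=\sqrt{\frac{1-q}{1+q}} .$$
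A $1$-strongly concave function exceeds its value at a point by at most half its squared derivative there. Hence
$$A_0(q)+A_0(-q)-2A_0(0)\le\sum_\pm\Big[\frac{1\pm q}2\log R(\pm q)+\frac w2\big(m(\pm q)-1\big)^2\Big].\tag{D1}$$

Let $0\le q<1$ and $\vartheta=\vartheta_q$. Using $\log R\le R-1$, the logarithmic terms in (D1) total at most
$$\sum_kr_kq^{2\lceil k/2\rceil}\le0.3q^2+0.15q^4 .$$
The bounds on the $r_k$, which include $r_1\ge\sum_{k\ge2}r_k$, also give
$$1+wq\le R(q)\le1+q,\qquad 1-0.45q\le R(-q)\le1 .$$
Concavity of $\Phi$ on $[0,\infty)$ gives
$$\frac{1+\vartheta}2\le\frac{\Phi(u\vartheta)}{\Phi(u)}\le1-w+w\vartheta,\qquad1\le\frac{\Phi(u/\vartheta)}{\Phi(u)}\le\frac1\vartheta .$$
Since $1-q\le\vartheta\le1/(1+q)$, we obtain
$$1-\frac q2\le m(q)\le\frac{1+(1-w)q}{1+wq}\le1+\frac q2,\qquad1-q\le m(-q)\le\frac1{1-0.45q}\le1+q .$$
So the squared terms in (D1) total at most $0.1625q^2$. Finally, $I(q)\ge q^2/2+q^4/12+q^6/30$, which gives
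$$\Lambda_0(q)\ge q^2\Big(\frac1{240}+\frac{(1-q^2)^2}{30}\Big).$$

*Large overlaps.* For $q_0\le|q|\le1-\epsilon$, use (A2). For $|q|>1-\epsilon$, ignore the condition on $\sigma'$. The expected number of such pairs is then at most $e^{n(s_*+\log2-I(1-\epsilon))+o(n)}$. For small $\epsilon$ this exponent is less than $2s_*$. ∎

**Lemma 4 (Correlations within a pair).** Let $\sigma,\sigma'$ have overlap $q_n\to q$, where $|q|$ is at most a small absolute constant. Condition on $\sigma,\sigma'\in\mathcal S^+$. Then $\|W\|\le5$ with high probability. If $\varphi$ is $f$ or a fixed polynomial, then in probability
$$\tfrac1n\sigma^T\varphi(W)\sigma\to\int\varphi\,d\rho+O(q),\qquad\tfrac1n\sigma^T\varphi(W)\sigma'\to O(q),\tag{D2}$$
and likewise with $\sigma,\sigma'$ exchanged. Also $\frac1n\,y(\sigma)\cdot y(\sigma')$ converges in probability to a limit of size $O(q^2)$, with a constant that does not depend on $Q$ or $\omega$.

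*Proof.* By Lemma 2, the conditioning event has probability at least $e^{-2n}$. By (F1) and (F2), $\mathbb P(\|W\|>5)\le e^{-(9/4-o(1))n}$. This proves the norm bound.

Let $U$ be the $n\times2$ matrix whose columns are the normalized vectors $\sigma\pm\sigma'$. The conditioning involves only $WU$. The compression $W'$ of $W$ to the orthogonal complement of these columns is a GOE matrix independent of $WU$. With $Z=(I-UU^T)WU$, the Schur complement formula gives
$$U^T(z-W)^{-1}U=\big(z-U^TWU-Z^T(z-W')^{-1}Z\big)^{-1}.$$
By Lemma 2, $U^TWU$ and $Z^TZ$ converge to matrices $T_0(q)$ and $T_1(q)$. These are determined by the first two moments of the limit law, so they are smooth in $q$. At $q=0$ they equal $aI$ and $(1-b)I$.

Orthogonal invariance of $W'$ and (F2) show that the right side converges to $(z-T_0(q)-G(z)T_1(q))^{-1}$. By Lemma 1, at $q=0$ this is the Stieltjes transform of $\rho$ times the identity. Now $f(W)$ is a linear combination of resolvents at two nonreal points, and polynomials in $W$ are contour integrals of the resolvent over $|z|=6$. This proves (D2).

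Let $\mathcal V$ be the span of $\sigma,\sigma',W\sigma,W\sigma'$. The normalized Gram matrix of these four vectors has a nonsingular limit for small $q$. Since $Q$ is orthogonal to $1,\lambda$ in $L^2(\rho)$, (D2) shows that the projections of $Q(W)\sigma$ and $Q(W)\sigma'$ onto $\mathcal V$ have limiting coefficients $O(q)$. Their components orthogonal to $\mathcal V$ have limiting normalized Gram matrix $I+O(q)$. These bounds are uniform because $Q$ ranges over a compact set.

Given $W\sigma$ and $W\sigma'$, the law of $W$ is invariant under rotations that fix $\mathcal V$ pointwise. So the two orthogonal components are uniformly oriented in $\mathcal V^\perp$. Up to an error $o(\sqrt n)$, they can be replaced by Gaussian vectors with independent rows and the same limiting Gram matrix.

Put $\tau_i=\sigma_i\sigma_i'$, $x_i=h_i(\sigma;W)$ and $g_i=h_i(\sigma;Q(W))$, and define $x_i',g_i'$ from $\sigma'$ in the same way. By the preceding two paragraphs and Lemma 2, the empirical law of $(\tau_i,x_i,g_i,x_i',g_i')$ converges in the $2$-Wasserstein distance. Given $\tau$, the limit is a Gaussian with mean $(u,0,u,0)+O(q)$ and covariance $I+O(q)$, conditioned on $x,x'\ge0$.

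The density of this limit with respect to $P_*\otimes P_*$ is $e^D$, where $D$ is a polynomial of degree at most two with coefficients $O(q)$. For small $q$ we have $e^D=1+D+O(q^2)$ in $L^2(P_*\otimes P_*)$.

Every monomial of $1+D$ has degree at most one in $(x,g)$ or in $(x',g')$. It is therefore orthogonal to $\omega(x,g)\omega(x',g')$. Hence
$$\tfrac1n\,y(\sigma)\cdot y(\sigma')\to\mathbb E\big[\tau\,\omega(x,g)\,\omega(x',g')\big]=O(q^2).\qquad∎$$
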